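# LEARNING OVER AN UNBOUNDED DOMAIN: SPECTRAL LOWER BOUNDS FOR PRIVATE SVM LEARNING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Rubinstein, Bartlett, Huang and Taft (2009) privately release a Support Vector Machine (SVM) with a translation-invariant kernel, at a uniform error that grows with the diameter of the input domain. On a bounded domain, later work reduces the error on $n$ examples to $O(1/n)$, the order of the SVM's sensitivity. We ask when this rate can hold with no dependence on the diameter, and answer in terms of the kernel's spectral measure. Call a measure *flat* if it is a countable sum of absolutely continuous measures on affine subspaces; on the line this means that it has no singular continuous part. If the spectral measure is not flat, then every private mechanism has uniform error $\omega(1/n)$ on $\mathbb R^d$, even under approximate differential privacy. Conversely, every flat spectral measure has the same null sets as one for which a bounded-noise mechanism achieves error $O(1/n)$. This mechanism applies directly to the RBF, Laplacian and Cauchy kernels. The lower bound is proved by running a Langevin diffusion on the mechanism's noise, one frequency band at a time. It also gives a tight rate for the kernel $\sin\|\mathbf x\|/\|\mathbf x\|$, whose optimal error is $O(1/n)$ on $\mathbb R$ but $\Theta(\sqrt{\log n}/n)$ on $\mathbb R^3$.

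## 1. INTRODUCTION

A translation-invariant kernel treats all regions of input space alike, and the influence of one example on the SVM is $O(1/n)$ wherever the data lie. One might therefore expect the cost of privacy to be independent of the size of the domain. The known uniform guarantees do not have this property. Theorem 14 of Rubinstein et al. (2009) applies to a compact set $\mathcal M$, and its number of random features, hence its noise, grows with $\log\operatorname{diam}(\mathcal M)$. Hall et al. (2013) improve the error to $O(1/n)$ for standard kernels on compact sets by adding a Gaussian process. For the RBF kernel, however, that process is almost surely unbounded on $\mathbb R^d$.

In this paper we determine how far the dependence on the domain can be removed while keeping the rate $1/n$. The Lebesgue decomposition of the spectral measure gives the answer on the line. Under pure differential privacy, any continuous part prevents the error from even tending to zero. Under approximate differential privacy, atoms and densities are both compatible with error $O(1/n)$. A singular continuous part never is, however small its mass. In higher dimensions, densities on affine subspaces join the list of permitted parts, and nothing else does.

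Our main result is the impossibility statement, which assumes nothing about the form or running time of the mechanism. From an accurate private mechanism we extract bounded noise with bounded Fisher information. We perturb this noise by a Gaussian process, band by band, while a drift keeps its distribution fixed. The drift must cancel the large values of the process. It can do so only if sums of frequencies already treated often fall in the current band. We then show that a measure that is not flat always has bands, and an order for them, for which this rarely happens.

Section 2 fixes definitions. Section 3 gives a mechanism for flat spectral measures. Section 4 proves a general lower bound in terms of frequency bands, and Section 5 constructs the bands. Section 6 obtains matching bounds for one natural kernel, and Section 7 lists open problems.

1.1. **Related Work.** We discuss the closest results and the sources of our techniques.

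1.1.1. *Private Release of Kernel Classifiers.* Chaudhuri et al. (2011) and Bassily et al. (2022) use random features and bound risk rather than uniform error. Aldà and Rubinstein (2017) and Lin and Reimherr (2023) release functions on compact domains. For kernel density estimates, Wagner et al. (2023) obtain accuracy at each fixed query on an unbounded domain, and simultaneous accuracy for data in a bounded region. We know of no earlier work relating private accuracy on all of $\mathbb R^d$ to the singularity of the spectral measure.

1.1.2. *Bounded Noise.* Our mechanism applies two known devices to a sampling expansion of the classifier. These are independent noise with a smooth compactly supported density (Dagan and Kur, 2022), and suppression of small noisy values (Korolova et al., 2009).

1.1.3. *Lower Bounds.* The lower bounds of Rubinstein et al. concern pure privacy and errors below a fixed multiple of $1/n$, and they ask for bounds at larger errors. The standard general tools are packing (Hardt and Talwar, 2010) and fingerprinting (Bun et al., 2014). Closer in aim to our work are the recent bounds on the maximum error of continual counting (Bairaktari et al., 2026; Harrison and Leeman, 2026). Our passage to data-independent noise adapts an averaging argument of Bhaskara et al. (2012). To smooth that noise we extract Bernoulli parts, as in Mineka (1973), and use the finite Fisher information of a sum of three uniform variables, as in Bobkov et al. (2014).

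1.1.4. *Harmonic Analysis.* Flat measures form what is called the spine of the measure algebra (Taylor, 1973). Lemmas 11 and 12 use classical ideas about generalized characters and critical points (Taylor, 1973; Host et al., 1986), and we prove the forms we need. Comparing a spectral measure with its convolution powers is familiar from the ergodic theory of Gaussian processes (Foiaş and Strătilă, 1968).

## 2. BACKGROUND & DEFINITIONS

A *database* $D$ consists of $n$ entries $(\mathbf x_i,y_i)\in\mathbb R^d\times\{-1,1\}$. Two databases are *neighbors* if they differ in one entry. A mechanism $M$ responds with a description of a function $\hat f:\mathbb R^d\to\mathbb R$. We keep the letters $\beta,\epsilon,\delta$ of Rubinstein et al., and write $\zeta$ for the additive term of Dwork et al. (2006).

**Definition 1.** A mechanism $M$ is *$(\beta,\zeta)$-differentially private* if, for all neighbors $D,D'$ and all events $E$,
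$$\Pr(M(D)\in E)\le e^\beta\Pr(M(D')\in E)+\zeta .$$
The case $\zeta=0$ is *pure* privacy.

**Definition 2.** Let $f_D$ be the SVM classifier trained on $D$. A mechanism is *$(\epsilon,\delta)$-useful* if, for every $D$, with probability at least $1-\delta$ we have $\sup_{\mathbf x\in\mathbb R^d}|\hat f(\mathbf x)-f_D(\mathbf x)|\le\epsilon$. The *optimal error* $\epsilon^\star(n)$ is the infimum of the $\epsilon$ for which some $(\beta,\zeta)$-differentially private mechanism on $n$ entries is $(\epsilon,\delta)$-useful.

Throughout, the parameters $\beta>0$ and $\delta,\zeta\ge0$ are fixed, with $\delta+\zeta<1$.

2.1. **Background on SVMs and Spectral Measures.** Our kernels are $k(\mathbf x,\mathbf z)=g(\mathbf x-\mathbf z)$ with $g$ real, continuous and positive definite, and $g(\mathbf 0)=1$. By Bochner's theorem,
$$g(\mathbf x)=\int e_{\mathbf x}\,dp,\qquad e_{\mathbf x}(\omega)=e^{\mathrm i\langle\omega,\mathbf x\rangle},$$
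for a symmetric probability measure $p$, the *spectral measure*. The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $f(\mathbf x)=\int u\,e_{\mathbf x}\,dp$ with $u\in L_2(p)$, and $\|f\|_{\mathcal H}=\|u\|_{L_2(p)}$. For a fixed $C>0$, the classifier $f_D$ minimizes
$$\frac12\|f\|_{\mathcal H}^2+\frac Cn\sum_{i=1}^n\big(1-y_if(\mathbf x_i)\big)_+ .$$
For neighbors $D,D'$, stability gives
$$\|f_D-f_{D'}\|_{\mathcal H}\le 4C/n \tag{2.1}$$
(Bousquet and Elisseeff, 2002; see also the proof of Lemma 21 of Rubinstein et al.).

We write $p|_B$ for a restriction, $p^{*m}$ for a convolution power, and $\mu\wedge\nu$ for the minimum of two measures. A measure *charges* a set if it gives the set positive mass.

**Definition 3.** A finite measure on $\mathbb R^d$ is *flat* if it is a countable sum of measures, each absolutely continuous with respect to Lebesgue measure on some affine subspace. Points count as affine subspaces, so atoms are flat. Two measures have the same *type* if they have the same null sets.

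Flatness depends only on the type.

*Remark* 4. Pure privacy is ruled out by packing unless $p$ is purely atomic. If $p$ has a continuous part then $g$ is not almost periodic, so infinitely many of its translates are at mutual uniform distance at least some $c>0$. The database of $n$ copies of $(\mathbf x,1)$ has classifier $\min\{C,1\}k(\mathbf x,\cdot)$. If $\zeta=0$ and $\epsilon<c\min\{C,1\}/2$, group privacy forces the response on any fixed database to lie in each of infinitely many disjoint balls with probability at least $e^{-\beta n}(1-\delta)$. This is impossible for every $n$.

## 3. MECHANISM FOR FLAT SPECTRAL MEASURES

We represent the classifier by a sequence of coefficients and add bounded noise to each. The first lemma says that bounded noise can hide a shift of small Euclidean norm, regardless of the number of coordinates.

**Lemma 5.** *Let $0<\beta\le1$, $0<\zeta<1$ and $q=\max\{2,\lceil\log(1/\zeta)\rceil\}$. Let $\xi=(\xi_i)$ be an i.i.d. sequence with density proportional to $(1-t^2)^q$ on $[-1,1]$. If $\|v\|_2\le\beta/(22q^{3/2})$, then $\Pr(\xi+v\in E)\le e^\beta\Pr(\xi\in E)+\zeta$ for every event $E$.*

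*Proof.* By approximating $E$ with cylinder sets, we may assume there are finitely many coordinates. Let $S_i=-2q\xi_i/(1-\xi_i^2)$ be the logarithmic derivative of the density at $\xi_i$. Since $\int_{-1}^1(1-t^2)^q\,dt\ge2/(q+1)$, we have $\mathbb E|S_i|^q\le(2q)^q(q+1)\le(4q)^q$. The $S_i$ are symmetric, so the inequalities of Khintchine and Minkowski give
$$\Delta:=\Big\|\sum_i v_iS_i\Big\|_{L_q}\le4q^{3/2}\|v\|_2\le\frac{\beta}{2e}.$$
Put $P(t)=\Pr(\xi+tv\in E)$. Hölder's inequality gives $|P'|\le\Delta P^{1-1/q}$, so $P^{1/q}$ is $(\Delta/q)$-Lipschitz. If $P(1)>\zeta$ then $P(1)^{1/q}\ge1/e$, and therefore
$$P(0)\ge(1-e\Delta/q)^qP(1)\ge(1-\beta/2)P(1)\ge e^{-\beta}P(1).\qquad\square$$

Fix a real Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-2,2]^d$ and vanishes outside $(-\pi,\pi)^d$. By Poisson summation, if $h$ is the Fourier transform of a finite complex measure on $[-2,2]^d$, then
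$$h(\mathbf z)=\sum_{\mathbf m\in\mathbb Z^d}h(\mathbf m)\psi(\mathbf z-\mathbf m).\tag{3.1}$$
The constant $\Psi_d=\sup_{\mathbf z}\sum_{\mathbf m}|\psi(\mathbf z-\mathbf m)|$ is finite.

A *box measure* is the law of $\omega_0+A\theta$, where $\theta$ is uniform on $[-1,1]^d$ and $A$ is a possibly singular $d\times d$ matrix. Our mechanism applies when
$$p\le\sum_j a_j\mu_j\quad\text{for box measures }\mu_j,\qquad W:=\sum_j\sqrt{a_j}<\infty.\tag{3.2}$$

**Lemma 6.** *Under (3.2) there are linear maps $c:\mathcal H\to\ell_2$ and $T:\ell_\infty\to L_\infty(\mathbb R^d)$ with*
$$Tc(f)=f,\qquad \|c(f)\|_2\le\pi^{d/2}\|f\|_{\mathcal H},\qquad \sup_{\mathbf x}|Tv(\mathbf x)|\le\sqrt2\,\Psi_dW\|v\|_\infty .$$

*Proof.* Let $\mu_j$ be the law of $\omega_j+A_j\theta$, and let $w\le1$ be the density of $p$ with respect to $\sum_ja_j\mu_j$. For $f(\mathbf x)=\int u\,e_{\mathbf x}\,dp$, put
$$h_j(\mathbf z)=\sqrt{a_j}\;\mathbb E\big[(uw)(\omega_j+A_j\theta)\,e^{\mathrm i\langle\theta,\mathbf z\rangle}\big].$$
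Then $f(\mathbf x)=\sum_j\sqrt{a_j}\,e_{\mathbf x}(\omega_j)h_j(A_j^{\top}\mathbf x)$. Parseval's identity gives
$$\sum_j\sum_{\mathbf m\in\mathbb Z^d}|h_j(\mathbf m)|^2=\pi^d\sum_ja_j\int|uw|^2\,d\mu_j\le\pi^d\|f\|_{\mathcal H}^2 .$$
Let $c(f)$ list the real and imaginary parts of the $h_j(\mathbf m)$. Reading a real sequence $v$ as complex numbers $v_{j,\mathbf m}$ in the same way, define
$$Tv(\mathbf x)=\operatorname{Re}\sum_j\sqrt{a_j}\,e_{\mathbf x}(\omega_j)\sum_{\mathbf m}v_{j,\mathbf m}\,\psi(A_j^{\top}\mathbf x-\mathbf m).$$
The remaining claims follow from (3.1) and the definition of $\Psi_d$. □

---

**Algorithm 1** BoundedNoiseSVM

**Inputs:** database $D$; a kernel satisfying (3.2); parameters $C>0$, $\beta\in(0,1]$, $\zeta\in(0,1)$.

(1) $b\leftarrow 88\,\pi^{d/2}Cq^{3/2}/(\beta n)$, with $q$ as in Lemma 5;
(2) $v\leftarrow c(f_D)+b\,\xi$, with $\xi$ as in Lemma 5;
(3) Set to zero every coordinate of $v$ of absolute value at most $2b$; and
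(4) Return the nonzero coordinates, which parametrize $\hat f=Tv$.

---

**Theorem 7** (Privacy and utility of BoundedNoiseSVM)**.** *Algorithm 1 is $(\beta,\zeta)$-differentially private. With probability one its response is a finite list, and*
$$\sup_{\mathbf x\in\mathbb R^d}|\hat f(\mathbf x)-f_D(\mathbf x)|=O_d\!\left(\frac{WC\log^{3/2}(e/\zeta)}{\beta n}\right).$$

*Proof.* By (2.1) and Lemma 6, changing one entry moves $c(f_D)/b$ by at most $\beta/(22q^{3/2})$ in $\ell_2$. Step (2) is thus private by Lemma 5, and the later steps are post-processing. A coordinate survives Step (3) only if its true value exceeds $b$ in absolute value. Since $c(f_D)\in\ell_2$, finitely many do. After Step (3) we have $\|v-c(f_D)\|_\infty\le3b$, and Lemma 6 gives the error bound. □

**Corollary 8.** *Let $\zeta>0$. The RBF, Laplacian and Cauchy kernels have $\epsilon^\star(n)=O(1/n)$. Moreover, every flat spectral measure has the same type as a spectral measure with $\epsilon^\star(n)=O(1/n)$.*

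*Proof.* The three spectral densities are bounded by a multiple of $\prod_l(1+\omega_l^2)^{-1}$. Hence (3.2) holds with the boxes $\prod_l[-2^{j_l},2^{j_l}]$, for integers $j_l\ge0$, and weights proportional to $2^{-j_1-\dots-j_d}$.

If $p$ is flat, cover its affine subspaces by countably many boxes, with uniform measures $\mu_1,\mu_2,\dots$. Let $\tilde\mu_j$ be the reflection of $\mu_j$ through the origin. Then $p$ is absolutely continuous with respect to $\mu=\sum_j4^{-j}(\mu_j+\tilde\mu_j)$. The normalization of $p\wedge\mu$ is symmetric, has the type of $p$, and satisfies (3.2). □

The diameter can therefore be removed for all three example kernels of Rubinstein et al. The next two sections show that no mechanism reaches any further type.

## 4. LOWER BOUNDING OPTIMAL ERROR

We first turn a private mechanism into smooth, nearly bounded noise. For a finite set $X\subset\mathbb R^d$ and $\mathbf x\in X$, write $k_{\mathbf x}=(k(\mathbf x,\mathbf z))_{\mathbf z\in X}\in\mathbb R^X$.

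**Lemma 9.** *There is a constant $K=K(C,\beta,\delta,\zeta)$ with the following property. Suppose a $(\beta,\zeta)$-differentially private mechanism on $n$ entries is $(\epsilon,\delta)$-useful, and $1\le|X|\le n/K$. Then there is a random vector $Z^\circ\in\mathbb R^X$ with $\|Z^\circ\|_\infty\le K(1+n\epsilon)$ such that, for every $\eta>0$ and an independent standard Gaussian vector $\gamma$, the density $\rho$ of $Z=Z^\circ+\eta\gamma$ satisfies*
$$\mathbb E\langle k_{\mathbf x},\nabla\log\rho(Z)\rangle^2\le1\qquad\text{for all }\mathbf x\in X.\tag{4.1}$$

*Proof.* For $a\in\{-1,1\}^X$, let $D_a$ contain the entries $(\mathbf x,a_{\mathbf x})$, padded to size $n$ by entries at the origin with alternating labels. Take $K\ge\max\{1,2C\}$. The function $f_a=\frac Cn\sum_iy_ik(\mathbf x_i,\cdot)$ is then bounded by $C(|X|+1)/n\le1$. All its margins are at most $1$, so it satisfies the SVM's subgradient condition. Thus $f_a=f_{D_a}$.

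Let $V_a\in\mathbb R^X$ be the restriction to $X$ of $\frac n{2C}(\hat f-f_a)$, where $\hat f$ is the response on $D_a$. Put $r_0=n\epsilon/(2C)$ and $\mathcal Q=[-r_0,r_0]^X$. Usefulness gives $\Pr(V_a\in\mathcal Q)\ge1-\delta$.

Fix $\mathbf x\in X$, and let $a'$ be obtained from $a$ by changing $a_{\mathbf x}=-1$ to $1$. Then $V_a$ and $V_{a'}+k_{\mathbf x}$ are the same function of the responses on two neighbors. Call their laws $P$ and $P'$, and let $E$ be the part of $\mathcal Q$ on which $P$ exceeds $P'$. By privacy,
$$(P\wedge P')(\mathcal Q)=P(\mathcal Q\setminus E)+P'(E)\ge e^{-\beta}(1-\delta-\zeta)=:2\kappa .$$

Now let $V$ be $V_a$ for a uniformly random $a$, replaced by $0$ if its sup-norm exceeds $r_0+1$. Averaging the last display over the pairs $a,a'$ yields a measure of mass $\kappa$ on $\mathcal Q$ such that the law of $V$ dominates both this measure and its translate by $-k_{\mathbf x}$. The law of $V$ then dominates their average. So for each $\mathbf x$ we can generate $V$ as a mixture. With probability $\kappa$ it is *active*, meaning that $V=V'-\iota k_{\mathbf x}$ for a fair bit $\iota$ independent of $V'$.

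Choose an integer $t=t(\kappa)$ such that $\Pr(\mathrm{Binomial}(tj,\kappa)<3)\le8^{-j}$ for all $j\ge1$. With independent copies $V_{j,l}$ of $V$, put
$$Z'=\sum_{j\ge1}2^{-j}\sum_{l=1}^{tj}V_{j,l}.$$
The law of $Z'$ does not depend on $\mathbf x$, and $\|Z'\|_\infty\le2t(r_0+1)$.

Fix $\mathbf x$ again. Let $J$ be the largest $j$ with fewer than three active copies, or $0$ if there is none. Then $\mathbb E4^J\le1+\sum_j2^{-j}=2$. Condition on everything except the first three fair bits at each level $j>J$. These bits are the binary digits of three independent uniform variables on $[0,1]$, so conditionally
$$Z'=\text{constant}-2^{-J}(U_1+U_2+U_3)\,k_{\mathbf x}.$$
The density of $U_1+U_2+U_3$ is continuously differentiable, positive on $(0,3)$, and quadratic near the endpoints. Its Fisher information $I$ is therefore finite. Fisher information along $k_{\mathbf x}$, which is the left side of (4.1), is convex in the distribution and does not increase when independent noise is added. For $Z'$ plus any independent Gaussian noise it is thus at most $I\,\mathbb E4^J\le2I$. Take $Z^\circ=\sqrt{2I}\,Z'$, and enlarge $K$. □

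We describe frequency bands by filters. A *filter sequence* is a list of real even trigonometric polynomials
$$\phi_i=\sum_{\mathbf x\in\Lambda}c_i(\mathbf x)e_{\mathbf x}\quad(1\le i\le N),\qquad\sum_i\phi_i^2\le1\ \text{ on }\mathbb R^d,$$
where $\Lambda\subset\mathbb R^d$ is finite, symmetric and contains $\mathbf 0$. Put $p_i=(\phi_1^2+\dots+\phi_i^2)\,p$. The *mass* of the sequence is $\alpha=p_N(\mathbb R^d)$, and its *overlap* at $\lambda>0$ is
$$\mathcal O(\lambda)=\sum_{m\ge2}\frac{\lambda^{2m}}{m!}\sum_{i=1}^N\int\phi_i^2\,dp_i^{*m}.\tag{4.2}$$
The overlap measures how often a sum of frequencies from the first $i$ bands lands in band $i$. It depends on the order of the filters.

**Lemma 10.** *Suppose a filter sequence satisfies $\lambda^2\alpha\ge3$ and $\mathcal O(\lambda)\le1$. Let $X_0$ be a nonempty finite set such that $X=X_0+\Lambda+\Lambda$ has $|X|\le2|X_0|$, and*
$$|X_0\setminus(X_0+\mathbf z)|\le e^{-\lambda^2}|X_0|/|\Lambda|\qquad\text{for all }\mathbf z\in\Lambda+\Lambda.\tag{4.3}$$
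*Then for every $n\ge K|X|$,*
$$1+n\,\epsilon^\star(n)\ge\frac{\lambda\alpha^{3/2}}{8K}.$$

Such a set $X_0$ always exists. The group generated by $\Lambda$ is isomorphic to some $\mathbb Z^l$, and a large cube in it suffices.

*Proof.* Take $\epsilon>\epsilon^\star(n)$ and $r=K(1+n\epsilon)$, and let $\rho$ be given by Lemma 9. It is a compactly supported law convolved with a Gaussian, so $\nabla\log\rho$ is globally Lipschitz. Let $\Sigma_i$ be the positive semidefinite $X\times X$ matrix with entries $\int e_{\mathbf x-\mathbf z}\,\phi_i^2\,dp$.

Fix $s>0$. Start from $Z_0\sim\rho$, and on the time interval $[i-1,i]$ run the Langevin diffusion
$$dZ_t=\tfrac{s^2}2\,\Sigma_i\nabla\log\rho(Z_t)\,dt+s\,\Sigma_i^{1/2}d\mathbf W_t,$$
where $\mathbf W$ is an independent standard Brownian motion. Its generator is $\frac{s^2}{2\rho}\operatorname{div}(\rho\,\Sigma_i\nabla\,\cdot)$, which leaves $\rho$ invariant. Hence $Z_t\sim\rho$ for all $t$. Writing $G_i=\sum_{j\le i}\Sigma_j^{1/2}(\mathbf W_j-\mathbf W_{j-1})$, we have
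$$sG_N=Z_N-Z_0-\frac{s^2}2\sum_{i=1}^N\int_{i-1}^i\Sigma_i\nabla\log\rho(Z_t)\,dt.\tag{4.4}$$

The vector $G_i$ is Gaussian with covariance $g_i(\mathbf x-\mathbf z)$, where $g_i(\mathbf x)=\int e_{\mathbf x}\,dp_i$. Define the weights
$$F_i(\mathbf x)=\exp\big(\lambda G_i(\mathbf x)-\lambda^2g_i(\mathbf 0)/2\big)\quad\text{for }\mathbf x\in X_0,$$
and $F_i=0$ elsewhere. On $X_0$ these are nonnegative martingales with mean one, and $\mathbb EF_i(\mathbf x)F_i(\mathbf z)=\exp(\lambda^2g_i(\mathbf x-\mathbf z))$. We take the inner product of (4.4) with $F_N$ and bound the expectation of each term.

The left side gives $s\lambda\alpha|X_0|$. The variable $(|Z_t(\mathbf x)|-r)_+$ has $L_2$-norm at most $\eta$, so
$$|\mathbb E\langle F_N,Z_N-Z_0\rangle|\le2\big(r+\eta e^{\lambda^2/2}\big)|X_0|.\tag{4.5}$$

In the $i$th drift term, the martingale property lets us replace $F_N$ by $F_i$. This is where the order of the filters enters. Put $\sigma_t(\mathbf x)=\langle k_{\mathbf x},\nabla\log\rho(Z_t)\rangle$ on $X$, and $\sigma_t=0$ elsewhere. With $*$ denoting discrete convolution, $c_i*c_i*F_i$ is supported in $X$ and
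$$\Sigma_iF_i=\sum_{\mathbf x\in X}(c_i*c_i*F_i)(\mathbf x)\,k_{\mathbf x}.$$
Since $c_i$ is real and even,
$$\langle F_i,\Sigma_i\nabla\log\rho(Z_t)\rangle=\langle c_i*F_i,\;c_i*\sigma_t\rangle.\tag{4.6}$$
The law of $\sigma_t$ does not depend on $t$. By Parseval's identity for trigonometric polynomials, the bound $\sum_i\phi_i^2\le1$, and (4.1),
$$\sum_i\mathbb E\|c_i*\sigma_0\|_2^2\le\mathbb E\|\sigma_0\|_2^2\le2|X_0|.\tag{4.7}$$

For the other factor in (4.6),
$$\sum_i\mathbb E\|c_i*F_i\|_2^2=\sum_i\sum_{\mathbf z}|X_0\cap(X_0+\mathbf z)|\;(c_i*c_i)(\mathbf z)\,e^{\lambda^2g_i(\mathbf z)}.$$
We have $\sum_i\|c_i*c_i\|_1\le|\Lambda|\sum_i\|c_i\|_2^2\le|\Lambda|$. By (4.3), replacing each $|X_0\cap(X_0+\mathbf z)|$ with $|X_0|$ therefore changes the sum by at most $|X_0|$. After this replacement, expanding the exponential gives
$$|X_0|\sum_{m\ge0}\frac{\lambda^{2m}}{m!}\sum_i\int\phi_i^2\,dp_i^{*m}.$$
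In this series the term $m=0$ is at most $1$, the term $m=1$ is at most $\lambda^2\alpha$, and the rest is $\mathcal O(\lambda)\le1$. Thus
$$\sum_i\mathbb E\|c_i*F_i\|_2^2\le(\lambda^2\alpha+3)|X_0|\le2\lambda^2\alpha|X_0|.\tag{4.8}$$

By Cauchy–Schwarz and (4.6)–(4.8), the drift contributes at most $s^2\lambda\sqrt\alpha\,|X_0|$. Combining this with (4.5) and letting $\eta\downarrow0$ gives
$$s\lambda\alpha\le2r+s^2\lambda\sqrt\alpha .$$
The choice $s=\sqrt\alpha/2$ yields $r\ge\lambda\alpha^{3/2}/8$. Finally let $\epsilon\downarrow\epsilon^\star(n)$. □

To prove that $n\epsilon^\star(n)\to\infty$, it now suffices to find, for arbitrarily large $\lambda$, filter sequences with small overlap and with mass bounded away from zero.

## 5. LOWER BOUND FOR SPECTRAL MEASURES THAT ARE NOT FLAT

In the next three lemmas $p$ is any nonzero symmetric measure of mass at most one. Let $\mathcal S$ be the weak closure of $\{e_{\mathbf x}:\mathbf x\in\mathbb R^d\}$ in $L_2(p)$. It is weakly compact and metrizable, and its members satisfy $|\chi|\le1$ and $\chi(-\omega)=\overline{\chi(\omega)}$. In particular the level sets of $|\chi|$ may be taken symmetric. Multiplication by a fixed bounded function is weakly continuous, so $\mathcal S$ is closed under products as well as conjugation.

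Members of $\mathcal S$ can certify that a convolution avoids a band.

**Lemma 11.** *Let $\chi\in\mathcal S$. Suppose that $|\chi|\le a_l$ on the Borel set $E_l$, for $1\le l\le m$, and that $|\chi|>a:=\prod_la_l$ on $B$. Then $\nu=p|_{E_1}*\dots*p|_{E_m}$ is singular with respect to $p|_B$.*

*Proof.* Suppose that $\nu'=\nu\wedge p|_B$ is nonzero. Let $h=\bar\chi/|\chi|$ on $B$ and $h=0$ elsewhere, and choose $e_{\mathbf x_j}\to\chi$ weakly. Since $\nu'\le p|_B$,
$$\int e_{\mathbf x_j}h\,d\nu'\to\int|\chi|\,d\nu'>a\,\nu'(\mathbb R^d).$$
Since $\nu'\le\nu$, the same integral equals
$$\int_{E_1\times\dots\times E_m}\prod_le_{\mathbf x_j}(\omega_l)\cdot\Big(h\frac{d\nu'}{d\nu}\Big)(\omega_1+\dots+\omega_m)\,dp^{\otimes m}.$$
Testing against product functions shows that $\prod_le_{\mathbf x_j}(\omega_l)\to\prod_l\chi(\omega_l)$ weakly in $L_2(p^{\otimes m})$. The limit of the integrals thus has modulus at most $a\,\nu'(\mathbb R^d)$, a contradiction. □

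If no member of $\mathcal S$ has an intermediate modulus, then either the kernel decays or $\mathcal S$ contains a fine chain of indicators.

**Lemma 12.** *Suppose that $p$ charges no affine hyperplane, that $\int e_{\mathbf x}\,dp$ does not vanish at infinity, and that every $\chi\in\mathcal S$ has $|\chi|\in\{0,1\}$ almost everywhere. Then there is a set $A$ with $p(A)>0$ such that, for every $\eta>0$, there are sets $A=A_0\supseteq A_1\supseteq\cdots$ with*
$$\mathbf 1_{A_i}\in\mathcal S,\qquad p(A_{i-1}\setminus A_i)<\eta,\qquad p(A_i)\to0 .$$

*Proof.* Choose $\|\mathbf x_j\|\to\infty$ such that $e_{\mathbf x_j}$ converges weakly to some $\chi\ne0$, and put $A=\{|\chi|=1\}$. Then $\mathbf 1_A=\chi\bar\chi\in\mathcal S$. In $L_2(p|_A)$ the functions $e_{\mathbf x_j}$ and $\chi$ have equal norms, so there the convergence is in norm. Taking differences along a subsequence gives points $\mathbf z_j$ with
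$$\|\mathbf z_j\|\to\infty,\qquad e_{\mathbf z_j}\to1\ \text{ in }L_2(p|_A).\tag{5.1}$$

Let $\mathcal E=\{B\subseteq A:\mathbf 1_B\in\mathcal S\}$. We claim that if $B\in\mathcal E$ has positive mass and $\theta>0$, then some $B'\in\mathcal E$ with $B'\subseteq B$ has $0<p(B\setminus B')<\theta$.

Suppose not. Let $\Gamma$ be the norm closure of $\{e_{\mathbf x}\}$ in $L_2(p|_B)$. Under multiplication it is a connected abelian topological group, and its members are restrictions of members of $\mathcal S$. Consider a sequence in the neighborhood $\{u\in\Gamma:\|u-1\|^2\le\theta/2\}$. A subsequence converges weakly to the restriction of some $\chi'\in\mathcal S$ satisfying the same inequality. So $\chi'$ vanishes on a part of $B$ of mass at most $\theta/2$. Since $B\cap\{|\chi'|=1\}\in\mathcal E$, our supposition forces $|\chi'|=1$ almost everywhere on $B$. The subsequence then converges in norm. Hence $\Gamma$ is locally compact.

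A connected locally compact abelian group is isomorphic to $\mathbb R^l\times\Gamma_0$ with $\Gamma_0$ compact (Rudin, 1962, Theorem 2.4.1). Composing $\mathbf x\mapsto e_{\mathbf x}$ with the projection onto $\mathbb R^l$ gives a continuous homomorphism $\mathbb R^d\to\mathbb R^l$, that is, a linear map. By (5.1) it is not injective, so it annihilates some $\mathbf v\ne\mathbf 0$. All the $e_{t\mathbf v}$ then lie in the compact group $\Gamma_0$.

It follows that $h(t)=\int_Be_{t\mathbf v}\,dp$ is almost periodic. As $h(0)>0$, the mean value of $|h|^2$ is positive. By Wiener's theorem, this mean is the sum of the squared $p|_B$-masses of the hyperplanes orthogonal to $\mathbf v$. That sum is zero, and this contradiction proves the claim.

Now define the chain greedily. Among the $B'\in\mathcal E$ with $B'\subseteq A_i$ and $p(A_i\setminus B')<\eta$, let $A_{i+1}$ be one that removes at least half the supremum of the masses removed. The intersection $A_\infty$ lies in $\mathcal E$, because $\mathcal S$ is closed. If $p(A_\infty)>0$, the claim provides a set $B'\in\mathcal E$ that removes some mass $s\in(0,\eta/2)$ from $A_\infty$. This set is a permitted choice at every sufficiently late step. Every such step then removes mass at least $s/2$, which is impossible. □

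We can now construct the bands.

**Lemma 13.** *If $p$ is not flat, there is $\alpha_0>0$ with the following property. For every integer $L\ge2$ and every $\eta>0$, there are disjoint symmetric Borel sets $B_1,\dots,B_N$ of total mass at least $\alpha_0$ such that*
$$\sum_{i=1}^N\big(p|_{B_1\cup\dots\cup B_i}\big)^{*m}(B_i)\le\eta\qquad\text{for }2\le m\le L.\tag{5.2}$$

*Proof.* We begin with a reduction. Remove the atoms of $p$, then the lines charged by what remains, then the planes, and so on. At each stage distinct subspaces meet in null sets, so only countably many are charged. This writes $p$ as a countable sum of restrictions, each carried by an affine subspace and charging no smaller one.

Since $p$ is not flat, one of these restrictions, carried by a subspace $V$ of positive dimension, has a singular part. So there is a compact set $E\subset V$, Lebesgue-null in $V$, such that $p|_E$ is nonzero and charges no proper affine subspace of $V$.

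Let $\Pi$ be the orthogonal projection onto the linear space parallel to $V$, and let $p'$ be the image of $p|_{E\cup-E}$ under $\Pi$. If sets $B_i'$ satisfy the lemma for $p'$, then the sets $(E\cup-E)\cap\Pi^{-1}B_i'$ satisfy it for $p$. The map $\Pi$ is an affine bijection on each of $V$ and $-V$. We may therefore assume that *$p$ is carried by a compact Lebesgue-null set and charges no hyperplane.* There are three cases.

*Case 1: some $\chi\in\mathcal S$ has $0<|\chi|<1$ on a set of positive mass.* Choose $a\in(0,1)$ such that $B=\{a\le|\chi|\le a^{2/3}\}$ has positive mass. By Lemma 11, $(p|_B)^{*m}$ is singular with respect to $p|_B$ for all $m\ge2$. After deleting a symmetric $p$-null set from $B$, we have $(p|_B)^{*m}(B)=0$. The single band $B$ suffices.

*Case 2: Case 1 fails, and $\int e_{\mathbf x}\,dp$ does not vanish at infinity.* Take the chain of Lemma 12. Choose $N$ with $p(A_N)\le p(A)/2$, and put $B_i=A_{i-1}\setminus A_i$ and $\alpha_0=p(A)/2$.

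Expand $(p|_{B_1}+\dots+p|_{B_i})^{*m}$. The function $\mathbf 1_{A_{i-1}}\in\mathcal S$ equals $1$ on $B_i$ and $0$ on the earlier bands. By Lemma 11, every term containing an earlier band is singular with respect to $p|_{B_i}$. After deleting symmetric $p$-null sets, only the term $(p|_{B_i})^{*m}$ can charge $B_i$. The sum in (5.2) is then at most $\sum_ip(B_i)^m\le\eta$.

*Case 3: $g(\mathbf x)=\int e_{\mathbf x}\,dp$ vanishes at infinity.* Here we order the bands by increasing density. Consider the open cubes of side $t$ centered on $t\mathbb Z^d$. Their boundaries are $p$-null. For $i\in\mathbb Z$, let $B_i$ be the union of the cubes $Q$ with $2^{i-1}<p(Q)/t^d\le2^i$. Finitely many $B_i$ are nonempty, and together they carry all of $p$.

Put $b_i=p(B_i)$. Let $B_i^+$ be obtained from $B_i$ by tripling each cube about its center. Let $h_i$ be the density that spreads the mass of each cube of $\bigcup_{j\le i}B_j$ uniformly over that cube. Then
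$$\operatorname{vol}(B_i^+)\le3^d\,2^{1-i}b_i,\qquad\|h_i\|_2^2\le\sum_{j\le i}2^jb_j .$$

Let $\nu=p^{*(m-1)}$. For any $R>0$ and any set $U$ of finite volume, splitting Plancherel's identity at radius $R$ gives
$$\|\nu*\mathbf 1_U\|_2^2\le\Big(\sup_{\|\mathbf x\|>R}g(\mathbf x)^2+(2R)^d\operatorname{vol}(U)\Big)\operatorname{vol}(U).$$
All the $B_i^+$ lie within distance $O(t)$ of a compact null set, so their volumes tend to zero uniformly as $t\downarrow0$. Given $\tau>0$, we may thus choose $R$ and then $t$ so that $\|\nu*\mathbf 1_{B_i^+}\|_2\le\tau\operatorname{vol}(B_i^+)^{1/2}$ for all $i$ and all $m\ge2$.

If a sum lies in $B_i$ and one summand is moved within its cube, the new sum lies in $B_i^+$. The $i$th term of (5.2) is therefore at most $\langle h_i,\nu*\mathbf 1_{B_i^+}\rangle$. Two applications of Cauchy–Schwarz bound the total by
$$\tau\sum_i(2\cdot3^db_i)^{1/2}\Big(\sum_{j\le i}2^{j-i}b_j\Big)^{1/2}\le2\cdot3^{d/2}\tau .$$
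This is at most $\eta$ for small $\tau$. □

**Theorem 14** (Lower bound on optimal error)**.** *Let $C,\beta>0$ and $\delta+\zeta<1$. If the spectral measure of $k$ is not flat, then*
$$\lim_{n\to\infty}n\,\epsilon^\star(n)=\infty .$$

*Proof.* Let $\alpha_0$ be given by Lemma 13, and fix any $\lambda$ with $\lambda^2\alpha_0\ge6$. Choose $L$ such that $\sum_{m>L}\lambda^{2m}/m!\le1/4$, and apply Lemma 13 with $\eta=e^{-\lambda^2}/4$. Whenever $\sum_i\phi_i^2\le1$, each inner sum in (4.2) is at most $1$. So (4.2) is at most $1/2$ when evaluated at the indicators $\phi_i=\mathbf 1_{B_i}$.

It remains to replace the indicators with trigonometric polynomials. Approximate $(\mathbf 1_{B_1},\dots,\mathbf 1_{B_N})$ in $L_2(\nu)$, where $\nu=\sum_{m\ge1}2^{-m}p^{*m}$, by a continuous map of compact support. Project its values onto the unit ball of $\mathbb R^N$, and average it with its reflection. Neither step increases the error. Then periodize the map with a large period and take a Fejér mean. These steps keep it even and in the unit ball, at arbitrarily small further error.

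Passing to a subsequence, we obtain filter sequences that converge to the indicators $\nu$-almost everywhere. Each integral in (4.2) is a $p^{\otimes m}$-integral of a bounded polynomial in the filter values at $\omega_1,\dots,\omega_m$ and at their sum. By dominated convergence, some filter sequence has $\mathcal O(\lambda)\le1$ and mass at least $\alpha_0/2$. Lemma 10 now gives
$$1+n\epsilon^\star(n)\ge\frac{\lambda(\alpha_0/2)^{3/2}}{8K}\qquad\text{for all large }n.$$
Neither $\alpha_0$ nor $K$ depends on $\lambda$, which can be arbitrarily large. □

Together with Corollary 8, this gives the characterization.

**Corollary 15.** *Let $\zeta>0$. A type of spectral measures contains one with $\epsilon^\star(n)=O(1/n)$ if and only if it is flat. For $d=1$, this holds if and only if it has no singular continuous part.*

For example, Theorem 14 applies to $g(x)=\prod_{j\ge1}\cos(x/3^j)$, whose spectral measure lives on a Cantor set. It applies equally to any mixture of this kernel, with positive weight, and the RBF kernel. These kernels are all entire functions, so smoothness does not remove the obstruction. Since the proof only flips labels, the lower bound also holds when the inputs $\mathbf x_i$ are public.

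## 6. THE WAVE KERNEL AND A TIGHT BOUND ON OPTIMAL ERROR

Lemma 10 is quantitative, and it can give the exact rate. Consider the wave kernel $g(\mathbf x)=\sin\|\mathbf x\|/\|\mathbf x\|$. On $\mathbb R$ its spectral measure is uniform on $[-1,1]$, so Theorem 7 gives error $O(1/n)$. On $\mathbb R^3$ its spectral measure is uniform on the unit sphere.

**Theorem 16** (Optimal error for the wave kernel)**.** *For the wave kernel on $\mathbb R^3$, with fixed $C,\beta,\zeta>0$ and $\delta+\zeta<1$,*
$$\epsilon^\star(n)=\Theta\!\left(\frac{\sqrt{\log n}}n\right).$$

*Proof.* *Lower bound.* Let $R=\lfloor n^{1/16}\rfloor$. On the torus $[-\pi,\pi]^3$, let $\phi$ be the Fejér mean of order $R$ of the $\sqrt R$-Lipschitz function
$$\omega\mapsto\big(1-\sqrt R\,\big|\|\omega\|-1\big|\big)_+ .$$
Then $\phi$ is even, $0\le\phi\le1$, and the mean of $\phi$ is $O(R^{-1/2})$. On the unit sphere $\phi=1-O(R^{-1/2}\log R)$.

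Use $\phi$ as a single filter, with coefficients $c$ on $\Lambda=\{-R,\dots,R\}^3$. Its mass tends to $1$. Since $\sum_{\mathbf x\in\mathbb Z^3}g(\mathbf x)^4<\infty$, for all $m\ge2$ we have
$$\int\phi^2\,dp_1^{*m}\le\int\phi^2\,dp^{*m}=\sum_{\mathbf x}(c*c)(\mathbf x)\,g(\mathbf x)^m=O(\|c*c\|_2)=O(R^{-1/4}).$$
So $\mathcal O(\lambda)\le1$ for $\lambda^2=\frac15\log R$ and large $n$. The set $X_0=\{1,\dots,R^5\}^3$ satisfies the conditions of Lemma 10, and $K|X|\le2KR^{15}\le n$. That lemma gives $n\epsilon^\star(n)=\Omega(\sqrt{\log n})$.

*Upper bound.* We may assume $\beta\le1$. Convolve $p$ with the uniform measure on $[-n^{-2},n^{-2}]^3$, and call the resulting kernel $\tilde k$. This multiplies $g(\mathbf x)$ by a factor within $\|\mathbf x\|/n^2$ of $1$, so $|k-\tilde k|\le n^{-2}$ everywhere.

If two kernels with unit diagonal differ by at most $\epsilon'$, their SVM classifiers differ by at most $C\epsilon'+C\sqrt{6\epsilon'}$. This is shown in the proofs of Lemmas 12 and 22 of Rubinstein et al. It therefore suffices to release the classifier $\tilde f_D$ for $\tilde k$. By (3.1), it suffices to release its values on $\mathbb Z^3$. We do so in two stages.

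First release $Y=\tilde f_D+sG$ on $\mathbb Z^3$, where $G$ is a centered Gaussian process with covariance $\tilde k$. Hall et al. (2013) show that such a release is $(\beta',\zeta')$-differentially private, for $\beta'\le1$, once $s$ is at least $\sqrt{2\log(2/\zeta')}/\beta'$ times the sensitivity in the RKHS norm. By (2.1), some $s=O(1/n)$ with $s\ge4C/n$ gives $(\beta/2,\zeta/3)$-privacy.

Next correct the large errors. For a parameter $a>0$, define
$$v_D=\operatorname{sgn}(\tilde f_D-Y)\,\big(|\tilde f_D-Y|-s(a+1)\big)_+ .$$
Release $v_D+b\xi$, where $b=O(1/n)$ is chosen by Lemma 5 to give $(\beta/2,\zeta/3)$-privacy for shifts of $\ell_2$-norm at most $4C/n$. At every lattice point, $Y+v_D+b\xi$ is within $s(a+1)+b$ of $\tilde f_D$.

To check privacy, fix neighbors $D,D'$ and put $\Delta=\tilde f_D-\tilde f_{D'}$, so that $|\Delta|\le s$. The spectral density of $\tilde k$ is at most $(n^2/2)^3$, so Parseval's identity and (2.1) give
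$$\sum_{\mathbf m}\Delta(\mathbf m)^2\le\pi^3n^6(4C/n)^2 .$$
Let $Y$ be generated from $D$, and compute both $v_D$ and $v_{D'}$ from this $Y$. Both vanish at $\mathbf m$ unless $|G(\mathbf m)|>a$, and they always differ by at most $|\Delta(\mathbf m)|$. Hence
$$\mathbb E\|v_D-v_{D'}\|_2^2\le2e^{-a^2/2}\pi^3n^6(4C/n)^2 .$$
For a suitable $a=O(\sqrt{\log n})$, Markov's inequality gives $\|v_D-v_{D'}\|_2\le4C/n$ except with probability $\zeta/3$.

For an event $E$, let $Q(Y)$ be its probability under $D'$ given the first release. Applying the guarantee of the second stage and then that of the first,
$$\Pr\nolimits_D(E)\le\frac{2\zeta}3+\mathbb E_D\min\{1,e^{\beta/2}Q(Y)\}\le\zeta+e^{\beta}\Pr\nolimits_{D'}(E).\qquad\square$$

## 7. CONCLUSION & OPEN PROBLEMS

We have identified the spectral types for which a private SVM can match the order of its sensitivity uniformly over all of input space. They are exactly the flat types. For these, after reweighting if necessary, bounded noise on a sampling expansion suffices. For every other type, no mechanism has an $O(1/n)$ error bound independent of the diameter, at any fixed nontrivial level of approximate privacy.

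Our characterization is of types. For an individual flat measure we give only the sufficient condition (3.2), and an exact condition on the weights remains open. Theorem 14 provides no general rate of divergence, and we do not determine which kernels have $\epsilon^\star(n)\to0$. Finally, we have not analyzed the running time of Algorithm 1, and its error bound grows exponentially with $d$. It would be useful to have an efficient mechanism with the optimal dependence on dimension.
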